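# Multipoint continuation methods and a parity obstruction for underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square nonlinear system, a nonzero degree on the boundary of a box guarantees a zero, and a probability-one homotopy leads to it without any rank assumption on the Jacobian matrix. For $m$ equations in $n>m$ unknowns, the degree is replaced by a class $\alpha\in\pi_{n-1}(S^{m-1})$. We determine when this class yields a globally convergent continuation method. A method that follows a single point never exists. A method that follows a bounded number of coupled points exists if and only if the order of $\alpha$ is even or infinite. Two coupled Newton flows suffice when $m=n-1$ or the order is infinite. On the other hand, there is a boundary condition for four equations in seven unknowns which forces a zero but admits no continuation method.

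## 1 Introduction

We study the underdetermined system
$$F(x)=0,\qquad F:Q=[0,1]^n\to\mathbb R^m,\quad m<n, \tag{1}$$
where $F$ is smooth ($C^\infty$) with Jacobian matrix $J$. Such systems arise whenever one needs a point that satisfies a set of equality constraints.

Luo and Xiao [14] solve (1) by tracing the generalized Newton flow
$$J(x)\dot x=-F(x) \tag{2}$$
with the velocity of least norm. Their aim is to combine the reliability of homotopy methods with the speed of Newton's method. Their convergence theorem, like those of [13, 18], assumes a lower bound on the smallest singular value of $J$. Without it the flow can fail, since $\|F\|$ decreases along (2) and may have positive local minima. They also remark that classical homotopy software does not handle (1) effectively.

For $m=n$, homotopy methods need no rank assumption [2, 8, 11, 22]. Fix a smooth start system $G$ with no zero on $\partial Q$, and call $F$ *admissible* if
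$$(1-\lambda)G(x)+\lambda F(x)\ne0\qquad(x\in\partial Q,\ 0\le\lambda\le1). \tag{3}$$
If $G$ has nonzero degree, then with probability one a curve leads from a known point to a zero of $F$. The curve is defined by local equations, and the proof shows that it cannot stop anywhere else. Alexander and Yorke [1] gave an axiomatic form of this argument.

For $m<n$ the existence theorem survives. Let
$$\alpha=[G|_{\partial Q}]\in\pi_{n-1}(\mathbb R^m\setminus0)=\pi_{n-1}(S^{m-1}).$$
Every admissible $F$ has a zero if and only if $\alpha\neq0$. The group is trivial for $m\le2$, so we assume $n>m\ge3$. Such obstructions govern robust solvability [10] and give Sperner-type lemmas [16]. The classical method, however, does not carry over. The zero set of the homotopy is no longer a curve, and freezing $n-m$ variables leaves a square system of degree zero.

We show that the existence of a continuation method, in the broad sense of Definition 1, is decided by the order of $\alpha$.

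1. No method follows only one point of $Q$, whatever derivatives and auxiliary variables it uses.
2. A method that follows a bounded number of points exists if and only if the order of $\alpha$ is even or infinite.
3. An oriented method exists if and only if the order is infinite.
4. Two points suffice if the order is infinite, or if $m=n-1$ and $\alpha\ne0$.

We know of no earlier result of this kind for $n>m$. The closest topological result is Podkorytov's theorem [17] that homotopy classes are distinguished by invariants which depend linearly on the restrictions of a map to sets of bounded size. Our invariants come from Anderson's model of mapping spaces [3] and Shipley's convergence theorem [21], and we turn them into curves. The changes of dimension along these curves resemble those in [12]. The impossibility proof adapts the designs used against parity arguments in proof complexity [4], and the modular Tseitin systems of [7].

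Section 2 describes the methods. Section 3 proves their convergence and the impossibility results. Section 4 gives examples, and Section 5 concludes.

## 2 Multipoint continuation methods

### 2.1 The notion of a continuation method

A *graph* in a metric space is a subspace which is a locally finite one-dimensional complex with countably many rectifiable edges. Its *index* at a point is the number of branches at that point, taken in $R=\mathbb F_2$. If the edges are oriented, the index is the number of outgoing branches minus the number of incoming ones, taken in $R=\mathbb Z$. The index is zero inside an edge and off the graph.

**Definition 1.** A *$k$-point continuation method* for $G$ consists of:

- a metric space $M$ of states;
- an upper semicontinuous map $S$ assigning to each state a nonempty set of at most $k$ points of $Q$;
- a finitely supported function $\beta:M\to R$ with $\sum_z\beta(z)\neq0$, whose support is the set of start states;
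- a graph $C_F\subset M$ for every admissible $F$.

With $\operatorname{res}_F(z)=\min_{x\in S(z)}\|F(x)\|$, we require the following.

**(C1)** If $F$ and $\tilde F$ agree near $S(z)$, then $C_F$ and $C_{\tilde F}$ agree near $z$, including their orientations when $R=\mathbb Z$.

**(C2)** The index of $C_F$ at every $z\in M$ is $\beta(z)$.

**(C3)** For every $\varepsilon>0$, the set $\{z\in C_F:\operatorname{res}_F(z)\ge\varepsilon\}$ lies in a compact subset of $C_F$.

The method is *oriented* if $R=\mathbb Z$. The data may depend on a random parameter. In that case the requirements must hold almost surely for each fixed $F$, or each fixed pair in (C1).

For example, the classical homotopy for $m=n$ has $M=Q\times[0,1)$ and $S(x,\lambda)=\{x\}$, and $C_F$ is its zero set.

**Property 1.** *For every continuation method, $C_F$ contains a path from a start state along which $\operatorname{res}_F\to0$.*

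**Proof.** At each vertex, pair as many branches as possible, matching incoming with outgoing ones in the oriented case. This divides $C_F$ into trails. By (C2), unpaired branches occur only at start states, and their total count in $R$ is nonzero. The two ends of a finite trail cancel in this count. Hence some trail from a start state is infinite. It repeats no edge, so it eventually leaves every compact subset of $C_F$. Now apply (C3). ∎

**Remark 1.** As in the classical theory, (C2) and (C3) concern the whole graph. They express that the curve converges because it cannot end elsewhere. Exhaustive search is not a continuation method.

### 2.2 Two coupled Newton flows

Let $c$ be the centre of $Q$. Choose smooth functions $\vartheta,\varrho:[0,1]\to[0,1]$ such that $\vartheta(0)=0$, $\vartheta=1$ on $[\frac12,1]$, $\varrho=1$ on $[0,\frac12]$ and $\varrho(1)=0$. For $x\in\partial Q$, put
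$$X_\lambda(x)=c+\varrho(\lambda)(x-c),\qquad f_\lambda(x)=(1-\vartheta(\lambda))G(x)+\vartheta(\lambda)F(X_\lambda(x)).$$
By (3),
$$f_0=G,\qquad f_1\equiv F(c),\qquad f_\lambda(x)=0\ \Longrightarrow\ F(X_\lambda(x))=0. \tag{4}$$
Let $p:\mathbb R^{n-1}\to\partial Q$ have degree one, be constant for $\|\xi\|\ge3/4$, and be smooth as a map into $\mathbb R^n$. Put $h_\lambda=f_\lambda\circ p$, and write $h_\lambda(\infty)$ for its value outside the unit ball. One evaluation of $h_\lambda$ uses $F$ at one point.

*The case $n=2m-2$.* Draw $a,b\in S^{m-1}$ and $e\in S^{n-2}$ uniformly, and consider
$$\frac{h_\lambda(\xi)}{\|h_\lambda(\xi)\|}=a,\qquad \frac{h_\lambda(\eta)}{\|h_\lambda(\eta)\|}=b,\qquad \frac{\eta-\xi}{\|\eta-\xi\|}=e. \tag{5}$$
These are $2n-2$ equations in the $2n-1$ unknowns $(\xi,\eta,\lambda)$.

**Remark 2.** For $\lambda\ge\frac12$, each of the two points of $Q$ moves with $J\dot x$ parallel to $F$, as in (2). The spare degrees of freedom keep the direction between the points fixed, instead of minimizing the velocity.

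*The case $m=n-1$.* Here $\xi\in\mathbb R^m$. Write $h_\lambda=(h'_\lambda,h''_\lambda)\in\mathbb R^{m-1}\times\mathbb R$. Let $\chi\ge0$ be smooth and positive exactly on the open unit ball, and put $j(\xi)=\chi(\xi)(\xi,1)$. Draw a Gaussian vector $u$ and a Gaussian matrix $B$, and define
$$\gamma_\lambda(\xi)=h'_\lambda(\xi)/h''_\lambda(\xi)-u-Bj(\xi)\in\mathbb R^{m-1}\qquad\text{where }h''_\lambda(\xi)>0.$$
Let $L=\{0\}^2\times\mathbb R^{m-2}$, and let $\iota:L\to\mathbb R^{m-1}$ delete the first coordinate. The unknowns are $\xi$, $\lambda$, a real number $\tau$, and a unit vector $e\in L$ taken up to sign. The equations are
$$\begin{cases}\gamma_\lambda(\xi+\tau e)+\gamma_\lambda(\xi-\tau e)=0,\quad \dfrac{\gamma_\lambda(\xi+\tau e)-\gamma_\lambda(\xi-\tau e)}{2\tau}=0,&\tau>0,\\[2mm] \gamma_\lambda(\xi)=0,\quad D\gamma_\lambda(\xi)e=\tau\,\iota e,&\tau\le0.\end{cases} \tag{6}$$
These are $2m-2$ equations in $2m-1$ unknowns. The two points may merge, travel as one, and separate again.

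### 2.3 The moving-grid homotopy

For a general class we follow a grid whose lines move, appear and disappear.

*Grids.* For $q\ge0$, let
$$\Delta^q=\{t:0=t_0\le t_1\le\dots\le t_{q+1}=1\}.$$
The *gaps* $g_i=t_{i+1}-t_i$, $0\le i\le q$, are barycentric coordinates on this simplex. Let $K_q$ be the set of $s\in\{0,\dots,q+1\}^n$ with some coordinate equal to $0$ or $q+1$. The nodes of the grid are
$$x_s(t)=(t_{s_1},\dots,t_{s_n})\in\partial Q,\qquad s\in K_q.$$

For $0\le i\le q+1$, let $\kappa_i:\{0,\dots,q+2\}\to\{0,\dots,q+1\}$ be the nondecreasing surjection that merges $i$ and $i+1$. Acting on coordinates, it maps $K_{q+1}$ onto $K_q$. We write $d^i$ for composition with $\kappa_i$. Thus $d^i:\Delta^q\to\Delta^{q+1}$ is the inclusion of the face $g_i=0$, and $d^i:Y^{K_q}\to Y^{K_{q+1}}$ is injective for every set $Y$. We have $x_s(d^it)=x_{\kappa_is}(t)$.

We use the weights of the trapezoidal rule on $\partial Q$:
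$$\mu_s(t)=\frac1{2n}\sum_{j:\,s_j\in\{0,q+1\}}\ \prod_{l\ne j}\frac{g_{s_l-1}+g_{s_l}}2,\qquad g_{-1}=g_{q+1}=0.$$
They sum to one and are positive in the interior of $\Delta^q$. They add when lines merge:
$$\sum_{s:\,\kappa_is=s'}\mu_s(d^it)=\mu_{s'}(t). \tag{7}$$

*Labelings.* Fix unit vectors $w_0,\dots,w_m\in\mathbb R^m$ with $w_i^Tw_j=-1/m$ for $i\ne j$. For $y\neq0$, some but not all of the numbers $w_j^Ty$ are positive.

A *labeling* is an element $v\in V_q=\{0,\dots,m\}^{K_q}$. Two elements of $K_q$ are *neighbours across gap $i$* if they differ in just one coordinate, where they take the values $i$ and $i+1$. Let $I(v)$ be the set of gaps across which some neighbours have different labels.

For a proper subset $A$ of the gaps, let $\kappa_A$ merge all gaps in $A$. A fibre of $\kappa_A$ in $K_q$ is a union of faces of a box, no two of them opposite. It is therefore connected by steps across gaps in $A$. Hence
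$$v\text{ factors through }\kappa_A\iff I(v)\cap A=\emptyset. \tag{8}$$

The *pattern* $\bar v$ of a nonconstant labeling is obtained by merging all gaps outside $I(v)$. The pattern of a constant labeling is its value. A labeling in $V_q$ is determined by $\bar v$ and $I(v)$. Any two neighbours in $K_q$ share a coordinate equal to $0$ or $q+1$, so they lift to neighbours in $K_{q+1}$. Consequently $d^iv$ has the same pattern as $v$, and $I(d^iv)$ consists of the gaps corresponding to $I(v)$.

*Scores.* Fix an integer $r$, and consider only $q\le r$. For each pattern $\bar v$, choose a polynomial $P_{\bar v}$ of degree at most $r+2$ in $|I(v)|$ variables. We require it to be a positive number for constant patterns, and negative on the unit cube for all others. These choices form a nonempty open set $\mathcal P$, from which $P$ is drawn with a density. Define
$$\phi_v(t,\lambda)=\exp\!\big(P_{\bar v}((t_i)_{i\in I(v)})\big)\prod_{i\in I(v)}g_i\prod_{s\in K_q}\big(w_{v_s}^Tf_\lambda(x_s(t))\big)^{\mu_s(t)} \tag{9}$$
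if all the inner products are positive, and $\phi_v=0$ otherwise.

Let $D_q\subset\Delta^q\times[0,1]$ be the relatively open set on which $f_\lambda$ vanishes at no node. For a point of $D_q$, let $W(t,\lambda)$ be the set of *winners*, that is, of labelings with maximal score. For $\sigma\subset V_q$ with $|\sigma|=q+1$, put
$$C_\sigma=\{(t,\lambda)\in D_q:\sigma\subset W(t,\lambda)\}.$$
Equality of the scores in $\sigma$ gives $q$ equations in $q+1$ unknowns.

### 2.4 The switching strategy

Let $N_q$ be the finite simplicial complex on $V_q$ whose simplices are the sets of labelings which, at every $s\in K_q$, together omit some label. Each $d^i$ embeds $N_q$ in $N_{q+1}$.

A *table* is a sequence $\Omega_0,\dots,\Omega_r$, where $\Omega_q$ is a set of $q$-simplices of $N_q$, with the following property. With $\Omega_{r+1}=\emptyset$, every $(q+1)$-simplex $\tau$ of $N_q$, $q\le r$, satisfies
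$$\#\{\sigma\in\Omega_q:\sigma\subset\tau\}+\#\{i:d^i\tau\in\Omega_{q+1}\}\equiv0\pmod2. \tag{10}$$
For each $\tau$, we pair the items counted in (10) once and for all. Lemma 1 provides a suitable table, which depends only on $\alpha$.

**Algorithm 1** (moving-grid continuation).

*Input:* an admissible $F$, a tolerance $\varepsilon$, and the table of Lemma 1.

1. Draw $P$. List the start points $(t,0)\in C_\sigma$ for all $\sigma$ in the table. They do not depend on $F$.
2. Take an unused start point and trace its curve $C_\sigma$.
3. As soon as $\|F(X_\lambda(x_s(t)))\|<\varepsilon$ for some $s$, return that point.
4. If a further labeling becomes a winner or a gap closes, pause. In the second case, delete the repeated grid line. The arriving curve is now one of the items in (10) for $\tau=W(t,\lambda)$. Continue along its partner. If the partner is $d^i\tau$, first duplicate the line $t_i$.
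5. If the path returns to $\lambda=0$, mark both of its ends as used and go to step 2.

## 3 Algorithm analysis

### 3.1 Convergence of the coupled flows

By Serre's theorem [20], $\alpha$ has infinite order exactly when $n=2m-2$ and its Hopf invariant is nonzero. Up to sign, this invariant is the linking number of two regular fibres [15]. For $m=n-1\ge4$ the group is $\mathbb Z/2$, and its generator corresponds to a round circle whose normal framing makes one full twist [19].

**Theorem 1.** *If $\alpha$ has infinite order, then (5) is an oriented two-point continuation method. If $m=n-1\ge4$ and $\alpha\ne0$, then (6) is a two-point continuation method.*

**Proof.** In both cases $M$ is the space of unknowns, $C_F$ is the solution set, and $S$ lists the points at which $F$ is used. Condition (C1) is clear.

Consider (5). By Sard's theorem, $(a,b,e)$ is almost surely a regular value of the left side and of its restriction to $\lambda=0$. Almost surely, $a$ and $b$ are also distinct regular values of $h_0/\|h_0\|$, and neither is the direction of any $h_\lambda(\infty)$. So $C_F$ is an oriented one-manifold on which $\|\xi\|,\|\eta\|<1$.

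There is no solution with $\lambda=1$, because $h_1$ is constant. The signed number of solutions with $\lambda=0$ is the degree of $(\eta-\xi)/\|\eta-\xi\|$ on the product of the fibres over $a$ and $b$. This is their linking number, which is nonzero. Thus (C2) holds.

At a limit of solutions with $\operatorname{res}_F\ge\varepsilon$, both values of $h_\lambda$ are nonzero by (4). Their directions are $a\neq b$, so $\xi\neq\eta$ and the limit is a solution. This gives (C3).

Consider (6). Almost surely $u\ne h'_\lambda(\infty)/h''_\lambda(\infty)$ for all $\lambda$, so all zeros of $\gamma_\lambda$ lie in the open unit ball. There $j$ is an injective immersion. Hence the derivative of the equations with respect to $(u,B)$ is onto, including at $\tau=0$, where the first line of (6) extends smoothly.

By parametric transversality, the solutions with $\tau\ge0$ and those with $\tau\le0$ almost surely form one-manifolds. They avoid the corners and have the same boundary points on $\tau=0$. Their union $C_F$ therefore has ends only at $\lambda\in\{0,1\}$.

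On solutions, $h'_\lambda/h''_\lambda$ is bounded. If also $\operatorname{res}_F\ge\varepsilon$, then (4) and compactness bound $h''_\lambda$ away from zero. Consequently $D\gamma_\lambda$ and $\tau$ are bounded, and (C3) follows.

Next, the parity of the number of solutions at a fixed regular level depends only on the homotopy class of $h$. To see this, join two triples $(h,u,B)$ by a path with $h$ free of zeros and constant outside the unit ball. Add $\lambda(1-\lambda)$ times a generic perturbation of $(u,B)$. The argument above then gives a compact one-manifold whose boundary is the two solution sets.

For the constant map $h=(0,-1)$ there are no solutions, so the number of ends at $\lambda=1$ is even. These ends depend on $F$ only through $F(c)$, and $S=\{c\}$ at all of them. We attach a cone to $M$ over the level $\lambda=1$, put $S=\{c\}$ on it, and join each end to the apex. This removes the ends and preserves (C1) and (C3).

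For the class $\alpha$, take $u=0$, $B=0$ and the Pontryagin map of a small round circle in the $(\xi_1,\xi_2)$-plane. The zeros of $\gamma$ form this circle, and near it
$$\gamma=\mathrm{Rot}(\varphi)(\rho,\xi_3,\dots,\xi_m).$$
Here $\varphi$ is the angle along the circle, $\rho$ is the radial displacement, and $\mathrm{Rot}(\varphi)$ rotates the first two coordinates. No chord of the circle is parallel to $L$, so there is no solution with $\tau>0$.

For $\tau\le0$, the equation $\mathrm{Rot}(\varphi)\iota e=\tau\iota e$ has the single solution $\varphi=\pi$, $\tau=-1$, $\iota e=\pm(0,1,0,\dots,0)$. It is regular: varying $\varphi$, $\tau$ and $e$ changes the first, second and remaining components, respectively. So the number of ends at $\lambda=0$ is odd, which proves (C2). ∎

### 3.2 Existence of the table

All chains and cochains in this subsection are singular, with coefficients in $\mathbb F_2$. Let $Y$ be a space. A family of continuous maps $e_q:\Delta^q\to Y^{K_q}$ is *coherent* if $e_{q+1}d^i=d^ie_q$. Each $f:\partial Q\to Y$ gives the coherent family $e^f_q(t)=(f(x_s(t)))_s$.

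A *cocycle* is a sequence $\omega_q\in C^q(Y^{K_q})$, zero for all $q$ beyond some $r$, such that
$$\delta\omega_q=\sum_{i=0}^{q+1}(d^i)^*\omega_{q+1}. \tag{11}$$
Put $\langle\omega,e\rangle=\sum_q\omega_q(e_q)$. We use the same terms with $|N_q|$ in place of $Y^{K_q}$.

The pairing is invariant under coherent homotopies. Indeed, the prism chains $\Pi_q$ of such a homotopy from $e$ to $e'$ satisfy $\partial\Pi_q=e_q+e'_q+\sum_id^i\Pi_{q-1}$. Applying $\omega_q$, summing over $q$ and using (11) gives $\langle\omega,e\rangle=\langle\omega,e'\rangle$.

Call a connected CW complex *2-finite* if it has finitely many nonzero homotopy groups, all of them finite 2-groups. We use two known facts.

**Fact A** ([6, Ch. VI]). *If the order of $\alpha$ is even or infinite, there is a map $\psi$ from $\mathbb R^m\setminus0$ to a 2-finite space with $\psi_*\alpha\ne0$.*

Such an $\alpha$ is nonzero after tensoring with the 2-adic integers, so it survives in the 2-completion of the sphere. It then survives in a finite stage of the Bousfield–Kan tower, whose homotopy groups are finite 2-groups. One takes a Postnikov truncation of that stage.

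**Fact B** ([21, Theorem 6.1]). *If $Z$ is 2-finite, every $\mathbb F_2$-valued function of the homotopy class of $f:\partial Q\to Z$ has the form $\langle\omega,e^f\rangle$ for a cocycle $\omega$.*

The cited theorem concerns a fibrant cosimplicial space whose terms are 2-complete, whose total space is 2-good, and where all these spaces have mod 2 homology of finite type. It states that the homology spectral sequence of [5] converges strongly. This means that the homology of the total space maps pro-isomorphically to the homology tower of the truncated total chain complexes.

The sets $K_q$ form the simplicial set $\partial((\Delta^1)^n)$. So $Z^{K_\bullet}$ is Anderson's cosimplicial space [3], with total space $\operatorname{Map}(\partial Q,Z)$. Its terms are 2-finite, and its total space has finitely many components, all 2-finite. The hypotheses therefore hold. For large $r$, the map $f\mapsto(e^f_q)_{q\le r}$ thus embeds $H_0(\operatorname{Map}(\partial Q,Z))$ in $H_0$ of the total complex truncated at $r$. Fact B is the dual statement.

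Let $f:\partial Q\to\mathbb R^m\setminus0$ be continuous. A coherent family $E_q:\Delta^q\to|N_q|$, $q\le r$, *follows* $f$ if:

- $E_q$ takes values in the $q$-skeleton; and
- every vertex $v$ with a positive coordinate in $E_q(t)$ satisfies $w_{v_s}^Tf(x_s(t))>0$ for all $s$.

By coherence, $E_q$ then maps $\partial\Delta^q$ into the $(q-1)$-skeleton. So it has a mod 2 degree $\deg(E_q,\sigma)$ over each $q$-simplex $\sigma$.

**Lemma 1.** *Assume that the order of $\alpha$ is even or infinite. Then there is a table such that, whenever $E$ follows $f$,*
$$\sum_{q\le r}\sum_{\sigma\in\Omega_q}\deg(E_q,\sigma)=\begin{cases}1&\text{if $f$ has class }\alpha,\\0&\text{if $f$ is constant.}\end{cases} \tag{12}$$

**Proof.** Apply Facts A and B, and pull back along $\psi$. This gives a cocycle for $Y=\mathbb R^m\setminus0$ whose pairing with $e^f$ is the right side of (12).

Let $b_q:|N_q|\to Y^{K_q}$ be the piecewise linear map with $b_q(v)=(w_{v_s})_s$. Its components avoid zero because a label is omitted at each $s$. The maps $b_q$ commute with the $d^i$, so the cocycle pulls back to a cocycle $\omega$ on the spaces $|N_q|$.

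If $E$ follows $f$, then the $s$-components of both $b_qE_q(t)$ and $e^f_q(t)$ have positive inner product with $f(x_s(t))$. The linear homotopy between the two families therefore stays in $Y^{K_q}$, and it is coherent. Hence $\langle\omega,E\rangle$ is the right side of (12).

We now arrange, by downward induction on $q$, that $\omega_q$ vanishes on the $(q-1)$-skeleton of $N_q$. Suppose this holds for $q+1$. By (11), $\omega_q$ is closed on the $q$-skeleton. The $(q-1)$-skeleton has no cohomology in degree $q$, so $\omega_q=\delta u$ there for some $u\in C^{q-1}(|N_q|)$. Add $\delta u$ to $\omega_q$, and add $\sum_i(d^i)^*u$ to $\omega_{q-1}$. This preserves (11) by the cosimplicial identities. It preserves $\langle\omega,E\rangle$ because $\partial E_q=\sum_id^iE_{q-1}$.

Each $\omega_q$ now defines a cohomology class of the $q$-skeleton relative to the $(q-1)$-skeleton. Such a class is a set $\Omega_q$ of $q$-simplices, and $\omega_q(E_q)=\sum_{\sigma\in\Omega_q}\deg(E_q,\sigma)$. This gives (12). Evaluating (11) on an affine parametrization of $\tau$ gives (10). ∎

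### 3.3 Global convergence of Algorithm 1

**Lemma 2.** *Each $\phi_v$ is continuous on $\Delta^q\times[0,1]$ and smooth where it is positive. At each point of $D_q$, the labelings with positive score form a nonempty simplex of $N_q$. Moreover,*
$$\phi_{d^iv}(d^it,\lambda)=\phi_v(t,\lambda),\qquad \phi_{v'}(d^it,\lambda)=0\quad\text{for }v'\notin d^iV_q. \tag{13}$$
*In particular, $W(d^it,\lambda)=d^iW(t,\lambda)$.*

**Proof.** The first identity follows from (7) and the invariance of patterns. For the second, (8) gives $i\in I(v')$, and the gap $g_i$ is zero.

Where $\phi_v>0$, all bases in (9) are positive, so $\phi_v$ is smooth nearby. Suppose that $\phi_v(t,\lambda)=0$, and let $A$ be the set of zero gaps of $t$. All factors in (9) are bounded, so $\phi_v$ is continuous at this point if $A$ meets $I(v)$.

Otherwise, some inner product $w_{v_s}^Tf_\lambda(x_s(t))$ is nonpositive. By (8), it has the same value throughout the fibre of $\kappa_A$ containing $s$. By (7), some member of that fibre has positive weight. The corresponding factor forces $\phi_v\to0$ at the point.

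At a point of $D_q$, let $v_s$ be the least $j$ with $w_j^Tf_\lambda(x_s(t))>0$. Coinciding nodes receive equal labels, so $\phi_v>0$. Finally, at each node some label has a nonpositive inner product, and every labeling with positive score omits it. ∎

For $\tau=\{v_0,\dots,v_l\}\subset V_q$, define
$$\Psi_\tau=(\log\phi_{v_i}-\log\phi_{v_0})_{i=1}^l$$
on the set where these scores are positive.

**Lemma 3.** *For almost every $P$, the following holds for all $q\le r$ and all open faces $\Gamma$ of $\Delta^q\times[0,1]$. Zero is a regular value of $\Psi_\tau|_\Gamma$ whenever $|\tau|\le q+3$. Consequently $|W|\le\dim\Gamma+1$ on $\Gamma\cap D_q$.*

**Proof.** Fix a point at which all scores in $\tau$ are positive. Every gap in $I(v)$, $v\in\tau$, is then positive, and distinct positive gaps have distinct left endpoints. So distinct members of $\tau$ either use different polynomials or evaluate the same polynomial at different points.

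A polynomial of degree $r+2$ can take arbitrary values at $r+3$ points. Hence the derivative of $\Psi_\tau$ with respect to $P$ is onto, and parametric transversality gives the first claim. A set of $\dim\Gamma+2$ winners would give a regular zero of a map $\Gamma\to\mathbb R^{\dim\Gamma+1}$, which is impossible. ∎

**Theorem 2.** *Assume that the order of $\alpha$ is even or infinite. Then the curves $C_\sigma$, for $\sigma$ in the table of Lemma 1, form a continuation method with at most $(r+2)^n$ points. For every admissible $F$, almost every $P$ and every $\varepsilon>0$, Algorithm 1 returns a point with $\|F(x)\|<\varepsilon$ after finitely many switches and a finite arc length.*

**Proof.** Let $M$ consist of the pairs $(T,\lambda)$ with $\{0,1\}\subset T\subset[0,1]$, $|T|\le r+2$ and $0\le\lambda\le1$. We use the Hausdorff distance on the sets $T$. Put
$$S(T,\lambda)=X_\lambda(T^n\cap\partial Q).$$
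The maps $(t,\lambda)\mapsto(\{t_0,\dots,t_{q+1}\},\lambda)$ are Lipschitz and finite-to-one, and they are injective for interior $t$. Let $C_F$ be the union of the images of the $C_\sigma$.

Condition (C1) is clear. Each $C_\sigma$ is closed in $D_q$, and by (4) the set where $\operatorname{res}_F\ge\varepsilon$ is a compact subset of $D_q$. This gives (C3).

*Local structure.* Let $\sigma\in\Omega_q$. Near any point, the winners are among the winners at that point. By Lemma 3, each point of $C_\sigma$ is therefore of one of three types.

(i) It is interior to $\Delta^q\times[0,1]$, and $W=\sigma$. Then $C_\sigma$ is locally the smooth curve $\Psi_\sigma^{-1}(0)$.

(ii) It is interior, and $W=\tau$ has $q+2$ elements. Then $\Psi_\tau$ is a local coordinate system. In these coordinates the sets $C_{\sigma'}$, for the facets $\sigma'$ of $\tau$, are distinct rays from the origin.

(iii) It lies in an open facet, and $W=\sigma$. Then $C_\sigma$ is locally an arc that ends there, transversally to the facet.

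Take a state $z=(T,\lambda)\in C_F$ with $|T|=q+2$, represented by an interior $t\in\Delta^q$. Its preimages are $(t,\lambda)$, the points $(d^it,\lambda)$, and points of faces of codimension at least two. The last kind lie on no curve. So $C_F$ is a graph.

Suppose that $0<\lambda<1$. If $|W(t,\lambda)|=q+1$, then (13) shows that no curve passes through any $(d^it,\lambda)$, and $z$ has two branches. If $W(t,\lambda)=\tau$ has $q+2$ elements, there is one branch of type (ii) for each facet of $\tau$ in $\Omega_q$. There is also one branch of type (iii) for each $i$ with $d^i\tau\in\Omega_{q+1}$. The total is even by (10).

If $\lambda\in\{0,1\}$, then $W(t,\lambda)\in\Omega_q$ and $z$ has exactly one branch. It remains to count these ends.

*The ends.* Fix $\lambda\in\{0,1\}$. If $\lambda=1$ and $F(c)=0$, the graph has no point at this level. So we may assume that $f_\lambda$ has no zero.

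At this level $|W|\le q+1$ on $\Delta^q$. By compactness there is $\rho\in(0,1)$ such that, for every $q\le r$ and $t\in\Delta^q$, at most $q+1$ scores exceed $\rho\max_v\phi_v$. Let $E_q(t)\in|N_q|$ have barycentric coordinates $p_v$ proportional to
$$\big(\phi_v-\rho\max_{v'}\phi_{v'}\big)_+.$$
By Lemma 2, this family is coherent and follows $f_\lambda$.

The point $E_q(t)$ is the barycentre of a $q$-simplex $\sigma$ exactly when $W(t,\lambda)=\sigma$. Near such a $t$, the score ratios in $\sigma$ are recovered from
$$\phi_v/\max\phi=\rho+(1-\rho)\,p_v/\max p.$$
By Lemma 3, $E_q$ is thus a local homeomorphism into $\sigma$ there. So the number of ends at level $\lambda$ is congruent to the left side of (12).

At $\lambda=0$ this number is odd, and the ends depend only on $G$ and $P$.

At $\lambda=1$, put $y=F(c)$. The sign conditions on $P$ make every nonconstant score smaller than $\max_jw_j^Ty$, while some constant score is larger. The positive constant scores do not depend on $t$, and almost surely they are distinct. Hence there is a single winner, and the only possible end has $q=0$. The number of ends is even and at most one, so it is zero.

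This proves (C2). Algorithm 1 traces the trails in the proof of Property 1, so the last assertion follows. ∎

**Remark 3.** Suppose that $J$ has full row rank at the zeros of $F$. For small $\varepsilon$, the returned point then lies in the region where $x\mapsto x-J(x)^+F(x)$ converges quadratically [2]. No rank condition is needed anywhere else.

### 3.4 Obstructions

A *$k$-cancelling family* over $R$ is a finite list of smooth maps $F_i:Q'\to\mathbb R^m$ on a cube $Q'$, with weights $\theta_i\in R$ and a number $\varepsilon>0$, such that:

- the maps coincide near $\partial Q'$, where they have no zero and represent $\alpha$;
- $\sum_i\theta_i\neq0$;
- for every set $S$ of at most $k$ points, and every germ at $S$ of norm less than $\varepsilon$ at some point of $S$, the weights of the maps with that germ sum to zero.

**Lemma 4.** *If a $k$-cancelling family over $R$ exists, then there is no $k$-point continuation method over $R$.*

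**Proof.** Place $Q'$ in the interior of $Q$. The two boundary classes agree, so all $F_i$ extend to $Q$ by one common smooth map which has no zero and equals $G$ on $\partial Q$. The extended maps are admissible. After $\varepsilon$ is decreased, they still have the cancellation property.

Suppose that a method exists. Fix a value of its random parameter that works for all $F_i$, and write $C_i=C_{F_i}$. Call $i$ *small at $z$* if $\operatorname{res}_{F_i}(z)<\varepsilon$. The indices that are small at $z$ fall into classes according to their germs at $S(z)$. Each class has total weight zero. By (C1), its graphs coincide near $z$.

By (C3), there is a compact set $A\subset M$ which contains the start states and every point $z\in C_i$ at which $i$ is not small. Around each $z\in A$, choose an open ball $B$ with the following properties.

- The graphs in each small class at $z$ coincide on a neighbourhood of $\bar B$.
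- If $i$ is not small at $z$, then $C_i\cap\bar B$ is compact. This is possible by (C3), since $\operatorname{res}_{F_i}\ge\varepsilon/2$ near $z$.
- The bounding sphere meets each edge of each $C_i$ in finitely many points. This holds for almost every radius, since a Lipschitz function on a compact interval takes almost every value finitely often.

Take a finite subcover $B_1,B_2,\dots$ of $A$, with union $O$, and put $O_j=B_j\setminus\bigcup_{l<j}B_l$. Each branch of each graph begins with an open arc that lies in a single $O_j$ or outside $O$. Let $\operatorname{ind}_{ij}(z)$ be the contribution to the index of $C_i$ at $z$ from the branches that begin in $O_j$. Put
$$\Phi(z)=\sum_{i,j}\theta_i\operatorname{ind}_{ij}(z).$$

Fix $j$. The classes that are small at the centre of $B_j$ contribute zero at every $z$. For any other $i$, the set $C_i\cap O_j$ is a finite union of points and open arcs. The two ends of each arc cancel, so $\sum_z\operatorname{ind}_{ij}(z)=0$. Hence $\Phi$ has finite support, and $\sum_z\Phi(z)=0$.

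On the other hand, (C2) gives $\Phi(z)=\beta(z)\sum_i\theta_i$ for $z\in O$. For $z\notin O$, every $i$ with $z\in C_i$ is small at $z$, so $\Phi(z)=0$. Thus
$$\sum_z\Phi(z)=\Big(\sum_z\beta(z)\Big)\Big(\sum_i\theta_i\Big)\ne0,$$
a contradiction. ∎

**Remark 4.** The cube $Q'$ can be arbitrarily small, and the $F_i$ agree outside it. So Lemma 4 also covers methods whose start states and equations depend on $F$ near $\partial Q$, or near an initial point chosen independently of $F$, as in the Newton homotopy.

**Lemma 5.** *There is a $1$-cancelling family over $\mathbb Z$ with total weight $1$.*

**Proof.** Call a labeling of the vertices of a simplex by $\{0,\dots,m\}$ *incomplete* if it omits a label. Triangulate $Q'$ finely, so that a closed collar of $\partial Q'$ is a subcomplex containing all simplices that meet $\partial Q'$. By simplicial approximation, we may choose a labeling $\ell_0$ of the collar, incomplete on every simplex, such that the piecewise linear map $x\mapsto w_{\ell_0(x)}$ represents $\alpha$. Order the vertices.

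Let $Y$ be the simplicial set of finite sequences of labels that omit a label. It has the homology of $S^{m-1}$. The simplicial group $\mathbb Z[Y]$ is a Kan complex, and since $n>m$,
$$\pi_{n-1}(\mathbb Z[Y])=H_{n-1}(S^{m-1})=0.$$
So the map from the collar to $\mathbb Z[Y]$ given by $\ell_0$ extends over $Q'$.

The extension assigns to each simplex $\sigma$ an integer combination $\mu_\sigma$ of its incomplete labelings. These combinations are compatible with restriction to faces and equal $\ell_0$ on the collar. They have total weight one because $Q'$ is connected. Let $\mu_\emptyset$ be the empty labeling with weight one.

Extend each labeling in $\mu_\tau$ by the label $0$ to all other vertices, obtaining $\hat\mu_\tau$. Put
$$\theta=\sum_\sigma\sum_{\tau\subset\sigma}(-1)^{|\sigma|-|\tau|}\hat\mu_\tau,$$
where the empty simplex is included. On restriction to a simplex $\sigma_0$, the inner sum vanishes unless $\sigma\subset\sigma_0$. The remaining terms sum to $\mu_{\sigma_0}$ by Möbius inversion. Finally, reset the labels on $\partial Q'$ to $\ell_0$ in every term of $\theta$. By the choice of the collar, this changes none of the restrictions.

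Let $(\chi_x)$ be a smooth partition of unity whose supports lie in the open stars of the vertices. Give the map $F_\ell=\sum_x\chi_xw_{\ell(x)}$ the weight of $\ell$ in $\theta$. These maps coincide near $\partial Q'$ and represent $\alpha$ there.

The germ of $F_\ell$ at a point $y$ depends only on the restriction of $\ell$ to the smallest simplex containing $y$. If this restriction omits $j$, then $w_j^TF_\ell(y)=-1/m$. Every restriction that omits no label has total weight zero. So the family cancels with $\varepsilon=1/m$. ∎

**Lemma 6.** *If $\alpha$ has finite order $\nu$, then for every $k$ there is a $k$-cancelling family over $\mathbb Z$ whose total weight is a power of $\nu$.*

**Proof.** Choose $N$ with $N^{n-1}>2^{n+1}nk$, and divide $[0,N]^n$ into unit cells.

*The maps.* Orient each facet as the upper facet of a cell. For each coordinate direction and each $b\in\mathbb Z/\nu$, fix a map from a facet to $S^{m-1}$ which sends its boundary to a base point and represents $b\alpha$.

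Give one upper boundary facet of the large cube the value $1$, and all other boundary facets the value $0$. Let $a$ assign values in $\mathbb Z/\nu$ to the set $E$ of interior facets. For a cell $C$, let $\operatorname{div}_Ca$ be the sum of the values on its upper facets minus the sum on its lower facets. The facet maps represent $(\operatorname{div}_Ca)\alpha$ on $\partial C$, and they represent $\alpha$ on the boundary of the large cube.

Extend over each cell by a continuous map into $\mathbb R^m$ that depends only on the $2n$ values on its facets. When $\operatorname{div}_Ca=0$, choose the extension with values in $S^{m-1}$. Extend radially outside the large cube, mollify, and restrict to a larger cube $Q'$. Call the result $F_a$.

For a small mollification radius, the germ of $F_a$ at a point depends only on the facets of at most $2^n$ cells. Its norm there is at least $1/2$ if all those cells have zero divergence.

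*The weights.* Let $\zeta=e^{2\pi i/\nu}$. Let $\mathcal U$ be the set of functions $u$ from the cells to $\mathbb Z/\nu$ that are nonzero on at most $N^n/2$ cells. Put
$$\theta_a=\sum_{u\in\mathcal U}\zeta^{\sum_Cu(C)\operatorname{div}_Ca}=\sum_{|A|\le N^n/2}\ \prod_{C\in A}\big(\nu\,[\operatorname{div}_Ca=0]-1\big),$$
where $A$ ranges over sets of cells. The second expression shows that $\theta_a$ is an integer.

Summing over the value on the facet between $C$ and $C'$ removes all terms with $u(C)\ne u(C')$. The only constant function in $\mathcal U$ is zero. Hence $\sum_a\theta_a=\nu^{|E|}$.

*Cancellation.* Let $S$ have at most $k$ points, and let $E'$ consist of the interior facets of the cells that affect the germ at $S$. Then $|E'|\le2^{n+1}nk<N^{n-1}$. Delete $E'$ from the adjacency graph of the cells.

Some remaining component contains more than half of the cells. Otherwise at least $N^{2n}/2$ ordered pairs of cells would be separated. Join each pair by the path that corrects one coordinate at a time. Each facet is crossed by at most $N^{n+1}/2$ of these paths, so we would have $|E'|\ge N^{n-1}$.

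Now fix $a$ on $E'$ so that $\|F_a\|<1/2$ at some point of $S$. Then some cell $C_0$, all of whose interior facets lie in $E'$, has $\operatorname{div}_{C_0}a\neq0$. Sum $\theta_a$ over the values on $E\setminus E'$.

The surviving $u$ are exactly the functions that are constant on the components and zero on the large one. The cell $C_0$ is a component by itself, so the sum contains the factor
$$\sum_{b\in\mathbb Z/\nu}\zeta^{b\operatorname{div}_{C_0}a}=0.$$
Since the germ at $S$ is determined by $a|_{E'}$, the family cancels with $\varepsilon=1/2$. ∎

**Theorem 3.** *Let $n>m\ge3$, and let $\alpha\in\pi_{n-1}(S^{m-1})$ be the class of $G$.*

*(a) There is no one-point continuation method, oriented or not.*

*(b) A $k$-point continuation method exists for some $k$ if and only if the order of $\alpha$ is even or infinite.*

*(c) An oriented method exists if and only if the order of $\alpha$ is infinite.*

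*(d) If the order is infinite, or if $m=n-1$ and $\alpha\ne0$, the least possible number of points is two.*

**Proof.** The family of Lemma 5 cancels over $\mathbb Z$ and, after reduction, over $\mathbb F_2$. So Lemma 4 gives (a).

If $\alpha$ has finite order $\nu$, Lemmas 4 and 6 exclude oriented methods. If $\nu$ is odd, the total weight is nonzero modulo 2, so they exclude unoriented methods as well. Theorems 1 and 2 give the converse statements in (b) and (c).

Part (d) follows from (a) and Theorem 1, since every nonzero class in $\pi_3(S^2)$ has infinite order. ∎

## 4 Examples

**The Hopf map.** On $\mathbb C^2=\mathbb R^4$, let
$$G(z,w)=(|z|^2-|w|^2,\ 2z\bar w)\in\mathbb R^3.$$
Then $\|G(x)\|=\|x\|^2$, and the Hopf invariant is $\pm1$. Every smooth $F=G+o(\|x\|^2)$ is admissible on a large cube centred at the origin. The two-point flow (5) leads to its zero set, whatever singular points or local minima of $\|F\|$ it has. No one-point continuation method works for all maps admissible for $G$.

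**A quaternionic system.** Write $S^6$ as the set of pairs $(p,w)$ of quaternions with $p$ imaginary and $|p|^2+|w|^2=1$. The map
$$b(p,w)=we^{\pi p}w^{-1},\qquad b(p,0)=-1,$$
generates $\pi_6(S^3)=\mathbb Z/12$ [9]. Its pointwise power $b^j$ represents $j$ times the generator. Transfer $b^j$ radially to $\partial Q$ and smooth it, obtaining a start system of four equations in seven unknowns.

For $j=1,2,3,4$, every admissible system has a zero. A continuation method exists for $j=1,2,3$. None exists for $j=4$, where the class has order three.

Table 1 lists further cases. The groups are taken from [23].

**Table 1.** Continuation methods for the nonzero boundary classes.

| Dimensions | $\pi_{n-1}(S^{m-1})$ | Continuation method |
|---|---|---|
| $n=4$, $m=3$ | $\mathbb Z$ | always; two points, oriented |
| $m=n-1$, $n\ge5$ | $\mathbb Z/2$ | always; two points, never oriented |
| $m=n-2$, $n\ge5$ | $\mathbb Z/2$ | always; never oriented |
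| $n=7$, $m=4$ | $\mathbb Z/12$ | except for the classes $4$ and $8$ |
| $m=n-3$, $n\ge9$ | $\mathbb Z/24$ | except for the classes $8$ and $16$ |
| $n=11$, $m=4$ | $\mathbb Z/15$ | never |

## 5 Conclusions

The global convergence of homotopy methods extends to underdetermined systems, without any rank assumption, exactly when the boundary class has even or infinite order. Several points must always be followed together. For nonzero classes of odd order, a zero is guaranteed but no continuation method with a bounded number of points exists.

These are existence and convergence results, and we have made no numerical tests. The systems (5) and (6) are explicit. For Algorithm 1 we have no bound on the size of the table, and we make no claim of efficiency. The least number of points needed for a general class of even order remains to be determined.
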